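\documentclass[aps,prx,onecolumn,notitlepage,11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{Learning random layered fermionic circuits with a superlinear number of non-Gaussian gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Known algorithms learn an $n$-mode circuit of Gaussian unitaries and $t$ non-Gaussian gates in time exponential in $t$. We show that for random layered circuits the cost is exponential only in $t/n$. Our circuits have $d$ layers of $n/2$ quartic gates with a fixed, known angle $\theta\in(0,\pi/4)$, separated by unknown Haar-random Gaussian unitaries. Let $d\le n^\alpha$, where $\alpha>0$ is a small absolute constant. For all but a vanishing fraction of these circuits, we learn a circuit of the same form to diamond distance $\epsilon$ in time $\poly(n)\,\tilde O((\cos2\theta)^{-2d}+\epsilon^{-2})$. The time is polynomial whenever $t=O(n\log n)$, and it is subexponential up to $t=n^{1+\alpha}/2$. We also prove that, among algorithms based on statistical queries, the factor $(\cos2\theta)^{-2d}$ is optimal up to a polynomial in $n$.
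\end{abstract}
\maketitle

\section{INTRODUCTION}

How much interaction can a fermionic circuit contain before it becomes hard to learn? The question matters for the calibration of fermionic processors, and it tests how far learnability extends beyond free dynamics. Gaussian unitaries can be learned efficiently \cite{ODMZ,CS,CZ}. Following work on states by Mele and Herasymenko \cite{MH}, Austin, Morales, and Gorshkov \cite{AMG} gave a polynomial-time algorithm for $n$-mode circuits with a constant number $t$ of non-Gaussian gates. Iyer \cite{Iyer} independently achieved time $\poly(n,2^t)$. Both algorithms compress the non-Gaussian part onto $O(t)$ modes and then apply tomography, so neither is efficient beyond $t=O(\log n)$.

Circuits for interacting matter lie far outside this range. A Trotter step of the Hubbard model already has one quartic gate on every site. After one such layer there are no free modes left to split off. After $d$ layers an evolved Majorana operator can have weight $3^d$, so listing its coefficients is efficient only for constant $d$. Recent algorithms handle extensive non-Gaussianity for states made by applying a single Gaussian unitary to a product of magic states \cite{HSO,AAM}, and typical doped Clifford circuits have also been studied \cite{AJEB}. These results do not cover many fermionic interaction layers.

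Here we study circuits in which $d$ full layers of quartic gates alternate with Haar-random Gaussian unitaries, so that $t=dn/2$. We assume a known gate angle $\theta\in(0,\pi/4)$ and a known depth $d\le n^\alpha$, for a small constant $\alpha$. We show that almost all such circuits can be learned in time $2^{O(t/n)}\poly(n,1/\epsilon)$. The learner is proper, meaning that it returns a circuit with the same number of non-Gaussian gates. In the statistical query model we prove a matching lower bound, with the same base of the exponential. In that model and range of depths, these circuits are therefore efficiently learnable exactly when $t=O(n\log n)$.

Our starting point is the correlation matrix of Ref.~\cite{AMG}, which expands each evolved Majorana operator in Majorana strings. That work uses the rows of weight one and treats the others as an error term. We show that the rows of weight three reveal the first interaction layer. We estimate this layer, undo it, and repeat. The obstacle is that the signal has size $(\cos2\theta)^d$, while each layer is undone only to inverse-polynomial accuracy. At large depth the error is much larger than the signal, and it is correlated with the layers still to be learned. Our main technical result is that these errors are damped along with the signal and only add up from round to round.

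Several ingredients come from earlier work. Removing layers one at a time is used to learn random qubit circuits \cite{FGZ,KW,AHS}, where one has light cones to exploit. Here a single Gaussian layer already couples all modes. The reduction of second moments of doped matchgate circuits to a Markov chain appears in Ref.~\cite{BT}. We initialize our tensor decomposition by Gaussian contraction \cite{MSS} and continue with a block form of the tensor power method \cite{AGHKT}. The lower bound follows the variance method of Refs.~\cite{WD,Nietner}.

Section~\ref{sec:review} fixes notation and collects standard facts. Section~\ref{sec:result} states the results. Section~\ref{sec:methods} gives the algorithm and derives its guarantee from six lemmas, which are proved in the Appendices. Section~\ref{sec:sq} proves the lower bound.

\section{REVIEW: Majorana strings and random rotations}\label{sec:review}

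Let $n$ be even and $N=2n$. The Majorana operators $\gamma_1,\dots,\gamma_N$ are Hermitian and obey $\{\gamma_a,\gamma_b\}=2\delta_{ab}$. For $x\in\mathbb R^N$ put $\gamma(x)=\sum_ax_a\gamma_a$. Given an orthonormal basis $(v_a)$ of $\mathbb R^N$, a \emph{string} of weight $k$ is a product of $k$ distinct operators $\gamma(v_a)$, multiplied by $i$ if needed to make it Hermitian. The strings are an orthonormal basis of the Hermitian operators for $\ip{X,Y}=2^{-n}\tr(X^\dagger Y)$. The projector $\Pi_k$ onto weight $k$ does not depend on the basis.

For operators, $\nm{\cdot}_r$ is the Schatten norm for the normalized trace. For matrices and tensors, $\nm{\cdot}_F$ is the unnormalized Frobenius norm, $\nm{\cdot}_\op$ is the spectral norm, and $\nm{\cdot}_\inj$ is the largest value on unit vectors. For a linear map $Z$ from $\mathbb R^N$ to operators, $\nm Z_F^2=\sum_a\nm{Z(v_a)}_2^2$. We write $\mathcal D_\diamond$ for half the diamond norm of the difference of two channels. For unitary channels, $\mathcal D_\diamond(U,V)\le\nm{U-V}_\infty$. Global phases are ignored.

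A parity-preserving Gaussian unitary acts as $G^\dagger\gamma(x)G=\gamma(Ox)$ with $O\in\mathrm{SO}(N)$, and we call this action a \emph{rotation}. If $B$ is Hermitian of weight two, then $e^{iB}$ is Gaussian and $\nm B_\infty\le\sqrt n\nm B_2$. The generator of its rotation has Frobenius norm $\sqrt8\nm B_2$. Near the identity, the matrix exponential and logarithm are $2$-Lipschitz in Frobenius norm.

The \emph{correlation matrix} of a unitary $V$ has entries $\ip{\Gamma,V^\dagger\gamma_aV}$, where $\Gamma$ is a string \cite{AMG}. Each entry is the mean of a $\pm1$ outcome that takes one use of $V$. One prepares $(I+\Gamma)/2^n$, applies $V$, and measures $\gamma_a$. On qubits both operators are Pauli strings. On a fermionic device one multiplies both by an ancillary Majorana operator and by $i$, which makes the experiment parity-preserving.

We use four facts. Put $\mu=C\sqrt{\log N/N}$ with $C$ a large constant.
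\begin{itemize}
\item[(H)] \emph{Hypercontractivity} \cite{CL}. If $X$ has weight at most $k$ and $r\ge2$, then $\nm X_r\le(r-1)^{k/2}\nm X_2$.
\item[(R1)] Let $\mathcal L$ be a fixed linear map, and let $X'$ be a Haar-random rotation of an operator $X$ of weight $k$. Then $\Ex\nm{\mathcal LX'}^2\le2\nm{\mathcal L\Pi_k}_F^2\nm X_2^2/\binom Nk$.
\item[(R2)] Insert $r\le6$ distinct vectors of a Haar-random basis into $r$ slots of a fixed tensor $X$. The result has expected squared Frobenius norm at most $CN^{-r}\nm X_F^2$.
\item[(R3)] Insert a uniformly random unit vector into one slot of a fixed tensor $X$. The result has Frobenius norm at most $\mu\nm X_F$, except with probability $N^{-10}$.
\end{itemize}
Fact (R1) is Schur's lemma, since the weight-$k$ space is irreducible, or splits into two halves when $k=N/2$. For (R2), each vector has covariance at most $I/(N-5)$ given the previous ones. For (R3), apply the spherical tail bound to the $N$ singular vectors belonging to that slot.

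\section{RESULT}\label{sec:result}

Fix $\theta\in(0,\pi/4)$ and write $c=\cos2\theta$, $s=\sin2\theta$. We have black-box access to
\begin{equation}
U=G_dKG_{d-1}\cdots G_1KG_0,\qquad
K=\exp\Big(i\theta\sum_{m=1}^{n/2}\gamma_{4m-3}\gamma_{4m-2}\gamma_{4m-1}\gamma_{4m}\Big).\label{eq:U}
\end{equation}
The $G_j$ are Gaussian unitaries whose rotations are independent and Haar-random in $\mathrm{SO}(N)$. The learner knows $n$, $d$, and $\theta$. Up to Gaussian factors, $K$ is a layer of controlled-phase gates, or equivalently a pulse of the Hubbard interaction.

\begin{theorem}\label{thm:main}
There is an absolute constant $\alpha>0$ with the following property. Fix $\theta\in(0,\pi/4)$, let $n$ be even and sufficiently large, and let $1\le d\le n^\alpha$. There is an algorithm such that, for all $U$ in Eq.~\eqref{eq:U} outside a set of probability $O(n^{-\alpha})$ and all $\epsilon,\delta\in(0,1/2)$, it outputs with probability at least $1-\delta$ a circuit $\hat U=\hat G_dK\cdots K\hat G_0$ with Gaussian $\hat G_j$ and $\mathcal D_\diamond(\hat U,U)\le\epsilon$. Its running time and its number of uses of $U$ are at most
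\begin{equation}
\poly(n)\,\big(c^{-2d}+\epsilon^{-2}\big)\,\mathrm{polylog}\frac1{\epsilon\delta}.
\end{equation}
Each experiment uses $U$ once and does not use $U^\dagger$.
\end{theorem}

The polynomial may depend on $\theta$. As usual, we neglect rounding errors in linear algebra and gate synthesis.

A \emph{statistical query} of tolerance $\xi$ consists of a state $\sigma$ and an observable $M$ with $\nm M_\infty\le1$, both on the system and an arbitrary ancilla. It returns any number within $\xi$ of $\tr[M(U\otimes I)\sigma(U\otimes I)^\dagger]$ \cite{WD}. Answering $q$ such queries by sampling takes about $q/\xi^2$ uses of $U$. For constant $\epsilon$, our algorithm makes $\poly(n)$ queries of tolerance $c^d/\poly(n)$. This is optimal in the following sense.

\begin{theorem}\label{thm:sq}
Let $\theta,n,d$ be as in Theorem~\ref{thm:main}. Suppose that an algorithm makes $q$ adaptive statistical queries of tolerance $\xi$. Suppose that, for every valid way of answering them, it outputs a channel within diamond distance $1/4$ of $U$ with probability at least $1/2$ over $U$ and its own randomness. Then $q/\xi^2=\Omega(c^{-2d}/n^5)$.
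\end{theorem}

\section{METHODS}\label{sec:methods}

Constants $C$ may depend on $\theta$ and may change from line to line. We write $x\lesssim y$ if $x\le N^{b\alpha}y$ for an absolute constant $b$ and all large $N$. Only finitely many values of $b$ occur, and we fix $\alpha\le1/100$ so that $b\alpha\le1/100$ for all of them. In particular $d\lesssim1$. We say that a statement holds \emph{typically} if it follows from $O(d^2)$ events, each of which fails with probability $O(N^{-3\alpha})$ over $U$. By Markov's inequality, a nonnegative random variable is typically $\lesssim$ its conditional mean. We use this without further comment.

Moving all Gaussian unitaries to the left gives
\begin{equation}
U=GK_d\cdots K_1,\qquad K_\ell=(G_{\ell-1}\cdots G_0)^\dagger K(G_{\ell-1}\cdots G_0).
\end{equation}
Layer $K_\ell$ has the form of $K$ in an orthonormal basis $(v_a^\ell)$, divided into $N/4$ \emph{blocks} of four vectors. These bases and $G$ are independent and Haar-random. It suffices to find a hypothesis $\hat U=\hat G\hat K_d\cdots\hat K_1$ of the same kind.

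Let $R_\ell(X)=K_\ell^\dagger XK_\ell$. This is an orthogonal map on Hermitian operators. It acts on strings in the basis $(v_a^\ell)$ one block at a time:
\begin{quote}
If a string has an even number of indices in a block, that part is unchanged. If it has an odd number, that part is kept with amplitude $c$ and is replaced by its complement in the block with amplitude $\pm s$.
\end{quote}
We call this the \emph{block rule}. It follows from $e^{-i\theta\omega}\gamma e^{i\theta\omega}=c\gamma+is\gamma\omega$ for anticommuting strings $\gamma$ and $\omega$. It also holds for $R_\ell^T$. A layer thus changes $k$, and likewise $N-k$, by a factor of at most three.

Define
\begin{equation}
Z_\ell(w)=R_{\ell+1}\cdots R_d\,\gamma(w),\qquad\lambda_\ell=c^{d-\ell}\qquad(0\le\ell\le d).
\end{equation}
Note that $Z_\ell$ is independent of layers $1,\dots,\ell$. The first lemma shows that all of its low-weight components decay at least as fast as the weight-one component. Put $z=3/4$, $k_1=\lfloor N^{1/10}\rfloor$, and $h(k)=\min(k,N-k,k_1)$.

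\begin{lemma}[Decay of low weights]\label{lem:decay}
Let $X$ be Hermitian of weight $l\in[1,N-1]$ with $\nm X_2=1$, and let $r\le d$. Then
\begin{equation}
\Ex\sum_kz^{h(k)}\nm{\Pi_kR_1\cdots R_rX}_2^2\le Cc^{2r}.
\end{equation}
If $l=1$, the terms with $k>N/2$ contribute at most $\exp(-N^{1/10}/C)$.
\end{lemma}

It follows that typically, for every $\ell$,
\begin{equation}
\nm{\Pi_kZ_\ell}_F^2\lesssim N\lambda_\ell^2z^{-h(k)}\quad\text{for all }k,\qquad
\nm{\Pi_kZ_\ell}_F\le\lambda_\ell/N\quad\text{for }k>N-30.\label{eq:mass}
\end{equation}

We identify operators of bounded weight with antisymmetric tensors, which changes norms only by constants. In weight three, $i\gamma(x_1)\gamma(x_2)\gamma(x_3)$ corresponds to $x_1\wedge x_2\wedge x_3$ for orthonormal $x_a$. Then
\begin{equation}
A_\ell=\frac{\Pi_1Z_\ell}{\lambda_\ell},\qquad T_\ell=\frac{c\,\Pi_3Z_\ell}{s\lambda_\ell}
\end{equation}
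are a matrix and a $4$-tensor, with $w$ in the first slot of $T_\ell$. We write $T\circ M$ for $T(M\cdot,\cdot,\cdot,\cdot)$. Layer $\ell$ is determined by the $4$-form
\begin{equation}
\Omega_\ell(x_1,x_2,x_3,x_4)=\sum_m\det\big(V_m^T[x_1\,x_2\,x_3\,x_4]\big),
\end{equation}
where the columns of $V_m$ are its $m$th block. Let $P_\ell$ project onto strings with at least two indices in one block of layer $\ell$. On $4$-tensors it acts on the last three slots.

A \emph{tilt entry} of a $4$-tensor $X$ is a number $X(v^\ell_a,v^\ell_b,v^\ell_{b'},v^\ell_e)$, where $a,b,b'$ are distinct indices in one block and $e$ is outside that block. These are the entries that bias an estimate of the block. Let $|X|_\ell$ be the Euclidean norm of the list of tilt entries. The projector $P_\ell$ leaves tilt entries unchanged, and $|\Omega_\ell\circ M|_\ell=0$ for every matrix $M$. By (R2), any given tensor $X$ that is independent of layer $\ell$ typically obeys
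\begin{equation}
|X|_\ell\lesssim\nm X_F/N.\label{eq:tilt}
\end{equation}

\begin{lemma}[The rows of weight one and three]\label{lem:tensor}
Let $F_\ell=\sum_{j>\ell}c^{2(j-\ell-1)}\Omega_j$ and $E_\ell=T_\ell-F_\ell$. Typically the following hold for every $\ell$.
\begin{itemize}
\item[(a)] $\nm{A_\ell-I}_F\lesssim N^{-1/2}$, $\nm{E_\ell}_F\le C\sqrt{\log N}$, and $\nm{E_\ell}_\inj\lesssim N^{-1/2}$.
\item[(b)] Inserting a unit vector into any slot of $T_\ell$ or $F_\ell$ leaves Frobenius norm $\lesssim1$. Inserting unit vectors into any two slots, one of them from the span of a block of layer $\ell$, leaves Frobenius norm $\lesssim N^{-1/2}$.
\item[(c)] $T_{\ell-1}=\Omega_\ell+(c^2+s^2P_\ell)T_\ell+X_\ell$, where $\nm{X_\ell}_F\lesssim N^{-1/2}$ and $|X_\ell|_\ell\lesssim N^{-3/2}$.
\end{itemize}
\end{lemma}

Thus $T_0\approx\Omega_1+c^2\Omega_2+c^4\Omega_3+\cdots$, and the first layer is the strongest component.

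Next we describe the errors of a hypothesis. Let $B=(B_1,\dots,B_{d+1})$ be a list of Hermitian operators of weight two. Put $\nm B^2=\sum_j\nm{B_j}_2^2$ and $\Lambda_j=e^{iB_j}\cdots e^{iB_1}$. We say that $B$ \emph{represents} the hypothesis with
\begin{equation}
\hat K_j=\Lambda_j^\dagger K_j\Lambda_j,\qquad\hat G=G\Lambda_{d+1}.\label{eq:rep}
\end{equation}
The error accumulated before layer $\ell$, and its linearization, are
\begin{align}
W_\ell&=e^{iB_\ell}K_{\ell-1}e^{iB_{\ell-1}}\cdots K_1e^{iB_1}\,(K_{\ell-1}\cdots K_1)^\dagger,\\
S_1&=B_1,\qquad S_{\ell+1}=R_\ell^TS_\ell+B_{\ell+1}.\label{eq:S}
\end{align}
In particular $\hat U=GW_{d+1}K_d\cdots K_1$. Let $\rho=\sum_j\nm{B_j}_2\lesssim\nm B$, and let $W^{(q)}$ be the part of $W_\ell$ of degree $q$ in $B$. By H\"older's inequality and (H),
\begin{equation}
\nm{W^{(q)}}_8\le\frac{(8q\rho)^q}{q!}\le(C\rho)^q,\qquad\text{so}\qquad\nm{W_\ell-I-iS_\ell}_8\le C\rho^2\label{eq:taylor}
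\end{equation}
when $\rho$ is small.

The next two lemmas hold simultaneously for all $B$ in their range. They therefore apply to errors that depend on the whole circuit. Let $Q_\ell$ project onto strings of weight four with exactly three indices in one block of layer $\ell$.

\begin{lemma}[Old errors avoid a new layer]\label{lem:avoid}
Typically, for all $\ell\le d$ and all $B$,
\begin{equation}
\nm{Q_\ell S_\ell}_2+\nm{\Pi_2R_\ell^T\Pi_{\ge4}S_\ell}_2\lesssim N^{-1/2}\nm B.
\end{equation}
\end{lemma}

\begin{lemma}[Errors are damped with the signal]\label{lem:stable}
Typically the following holds for all $\ell\le d$ and all $B$ with $\nm B\le N^{-1/2}$ and $\Pi_2S_\ell=0$. The map $Y=(W_\ell Z_{\ell-1}W_\ell^\dagger-Z_{\ell-1})/\lambda_{\ell-1}$ satisfies
\begin{equation}
\nm{\Pi_{\le3}Y}_F\lesssim\nm B+\sqrt N\nm B^2,\qquad|\Pi_3Y|_\ell\lesssim N^{-1/2}\nm B+\sqrt N\nm B^2.
\end{equation}
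\end{lemma}

\subsection{Algorithm 1}

The second-order term in Lemma~\ref{lem:stable} is harmless only when $\nm B\ll N^{-1/2}$. An ordinary decomposition of $T_{\ell-1}$ just misses this accuracy, because the deeper layers bias it by about $N^{-1/2}$. We estimate that bias from the data with a spectral filter and subtract it.

\begin{lemma}[Decoding one layer]\label{lem:decode}
There is a classical algorithm, running in time $\poly(N)\log(1/\delta)$ and commuting with rotations, for which the following typically holds for every $\ell$. Let its input be a tensor
\begin{equation}
\hat T=\Omega_\ell+(c^2+s^2P_\ell)T_\ell+X,\qquad\nm X_F\lesssim N^{-1/2},\quad|X|_\ell\lesssim N^{-3/4},\label{eq:input}
\end{equation}
antisymmetric in its last three slots. Then, with probability at least $1-\delta/N$, it outputs a layer $e^{-iH}K_\ell e^{iH}$, where $H$ has weight two and $\nm H_2\lesssim N^{-3/4}$.
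\end{lemma}

\medskip\noindent\textbf{Algorithm 1 (removing the layers).}
\begin{enumerate}
\item For $\ell=1,\dots,d$, let $V=U(\hat K_{\ell-1}\cdots\hat K_1)^\dagger$. Estimate the rows of weight one and three of its correlation matrix to entrywise accuracy $c^dN^{-4}$, and call them $\hat Z^{(1)}$ and $\hat Z^{(3)}$. Decode $\hat T=(c/s)\hat Z^{(3)}\circ(\hat Z^{(1)})^{-1}$ to obtain $\hat K_\ell$.
\item Estimate the rows of weight one for $U(\hat K_d\cdots\hat K_1)^\dagger$ to the same accuracy. Let $\hat G$ be the Gaussian unitary of the nearest orthogonal matrix.
\end{enumerate}

\emph{Analysis.} Assume that all typical events occur and that all estimates and decodings succeed. Let $\beta=N^{-2/3}$. We construct by induction a list $B$ that represents the output and satisfies $\nm{S_j}_2\le j\beta$ for all $j$. By Eq.~\eqref{eq:S} this gives $\nm{B_j}_2\le2j\beta$, and hence
\begin{equation}
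\nm B\lesssim N^{-2/3}.\label{eq:coarse}
\end{equation}

Suppose that $B_1,\dots,B_{\ell-1}$ have been constructed. Provisionally set $B_\ell=-\Pi_2R_{\ell-1}^TS_{\ell-1}$, or zero if $\ell=1$, and set the later entries to zero. Then $\Pi_2S_\ell=0$, $\nm{S_\ell}_2\le(\ell-1)\beta$, and $\nm B\lesssim\beta$. The unitary probed in round $\ell$ is $V=GK_d\cdots K_\ell W_\ell^\dagger\Lambda_\ell$. If $O$ is the rotation of $G$, then
\begin{equation}
V^\dagger\gamma(w)V=\Lambda_\ell^\dagger\,W_\ell Z_{\ell-1}(Ow)W_\ell^\dagger\,\Lambda_\ell.
\end{equation}
Both $O$ and the factor $\lambda_{\ell-1}$ cancel in $\hat T$, while $\Lambda_\ell$ rotates all four slots. We absorb the sampling error into $Y$, where it has Frobenius norm $O(N^{-2})$. Up to the rotation $\Lambda_\ell$, Lemmas~\ref{lem:tensor}(a) and~\ref{lem:stable} give
\begin{equation}
\hat T=\big(T_{\ell-1}+(c/s)\Pi_3Y\big)\circ(I+M),\qquad\nm M_F\lesssim N^{-1/2}.
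\end{equation}
Here $\nm{\Pi_3Y}_F\lesssim N^{-2/3}$ and $|\Pi_3Y|_\ell\lesssim N^{-5/6}$. By Lemma~\ref{lem:tensor}(b,c) and $|\Omega_\ell\circ M|_\ell=0$, the terms containing $M$ have Frobenius norm $\lesssim N^{-1/2}$ and tilt norm $\lesssim N^{-1}$. So Eq.~\eqref{eq:input} holds, and the decoder returns $\hat K_\ell=\Lambda_\ell^\dagger e^{-iH}K_\ell e^{iH}\Lambda_\ell$.

Now replace $e^{iB_\ell}$ by $e^{iH}e^{iB_\ell}$, so that Eq.~\eqref{eq:rep} holds for $j=\ell$. This changes $B_\ell$, and hence $S_\ell$, by at most $4\nm H_2\le\beta$. The induction step is complete.

In the last step, choose $B_{d+1}$ provisionally in the same way. Then $\Pi_1[S_{d+1},\gamma(w)]=0$, because $\Pi_2S_{d+1}=0$. By Eq.~\eqref{eq:taylor}, the measured matrix is within Frobenius distance $\lesssim\sqrt N\beta^2=N^{-5/6}$ of the rotation of $G\Lambda_{d+1}$. A change of $B_{d+1}$ by at most $\beta$ therefore gives $\hat G=G\Lambda_{d+1}$. This proves Eq.~\eqref{eq:coarse}.

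\subsection{Algorithm 2}

Once every layer is approximately known, we can undo the circuit from both ends, and the signal is no longer small. Let $\Delta=\min_\phi\nm{\hat U-e^{i\phi}U}_2$. Since $S_{d+1}$ is traceless, Eq.~\eqref{eq:taylor} gives
\begin{equation}
\big|\Delta-\nm{S_{d+1}}_2\big|\lesssim\nm B^2.\label{eq:Delta}
\end{equation}

\begin{lemma}[The unitary controls the parameters]\label{lem:rigid}
Typically, every hypothesis that has a representation with $\nm B\le N^{-1/2}$ also has one with $\nm B\le C\Delta$.
\end{lemma}

\medskip\noindent\textbf{Algorithm 2 (refinement).} Repeat the following $\lceil N\log(N/\epsilon)\rceil$ times.
\begin{enumerate}
\item For $j=1,\dots,d+1$, estimate the rows of weight one of the correlation matrix of $V_j=(\hat G\hat K_d\cdots\hat K_j)^\dagger U(\hat K_{j-1}\cdots\hat K_1)^\dagger$ to entrywise accuracy $\epsilon N^{-4}$.
\item Let $y_j$ be the operator of weight two for which $w\mapsto i[\gamma(w),y_j]$ is the antisymmetric part of the $j$th estimate.
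\item Perturb the current hypothesis by the list $y/(d+1)$, as in Eq.~\eqref{eq:rep}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After Algorithm 1 we have $\Delta\le N^{-3/5}$, and there is a representation with $\nm B\le C\Delta$. We show that each round of Algorithm 2 preserves these two properties and reduces $\Delta$.

Exchange the roles of the circuit and the hypothesis. The list $\hat B_j=-\Lambda_{j-1}^\dagger B_j\Lambda_{j-1}$ represents $U$ as a perturbation of $\hat U$, and $\nm{\hat B}=\nm B$. Let $\mathcal S$ be the linear map $B\mapsto S_{d+1}$ built from the layers of the hypothesis. It is a sum of $d+1$ isometries, so $\nm{\mathcal S}_\op^2\le d+1$. Put $u=\mathcal S\hat B$. By Eq.~\eqref{eq:Delta}, $\nm u_2$ differs from $\Delta$ by $\lesssim\Delta^2$.

By Eq.~\eqref{eq:taylor}, $V_j=I+i\hat R_j\cdots\hat R_du$ up to a phase and an error $\lesssim\Delta^2$. The weight-two part of $\hat R_j\cdots\hat R_du$ is $(\mathcal S^Tu)_j$. Hence $\nm{y-\mathcal S^Tu}\lesssim\sqrt N\Delta^2+\epsilon N^{-3}$. Also,
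\begin{equation}
\nm{\mathcal S^Tu}\ge\frac{\nm u_2^2}{\nm{\hat B}}\ge\frac{\nm u_2}C,\qquad
\Big\lVert u-\frac{\mathcal S\mathcal S^Tu}{d+1}\Big\rVert_2^2\le\nm u_2^2-\frac{\nm{\mathcal S^Tu}^2}{d+1}.
\end{equation}
Expand both $U$ and the new hypothesis around the old one, using Eq.~\eqref{eq:taylor}. Since $\sqrt N\Delta\le N^{-1/10}$, the new distance obeys
\begin{equation}
\Delta'\le\Big(1-\frac1{Cd}\Big)\Delta+\epsilon N^{-2}.
\end{equation}
In particular $\Delta'\le N^{-3/5}$. Composing the two perturbations represents the new hypothesis by a list of norm at most $4(\nm B+\nm y/(d+1))\le N^{-1/2}$. So Lemma~\ref{lem:rigid} applies again.

At the end $\Delta\le\epsilon/N$. Therefore
\begin{equation}
\mathcal D_\diamond(\hat U,U)\le\sum_j\nm{B_j}_\infty\le\sqrt{n(d+1)}\,\nm B\le\epsilon.
\end{equation}
The two algorithms estimate $\poly(N)\log(1/\epsilon)$ means of $\pm1$ outcomes, to accuracy $c^dN^{-4}$ or $\epsilon N^{-4}$. Hoeffding's inequality and a union bound give the stated cost and success probability. The typical events fail with total probability $O(d^2N^{-3\alpha})=O(n^{-\alpha})$.
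\end{proof}

\section{Statistical Query Lower Bound}\label{sec:sq}

The decay in Lemma~\ref{lem:decay} limits every experiment that uses $U$ once, including those with entangled inputs and observables of high weight.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
First, every $X$ of weight $k\in[1,N-1]$ with $\nm X_2=1$ satisfies
\begin{equation}
\nm X_\infty^2\le(N+1)z^{h(k)}\binom Nk.\label{eq:sup}
\end{equation}
Multiplying by the parity operator, we may assume that $k\le N/2$. Apply (H) with $r=N/k$ to get $\nm X_\infty^2\le2^{N/r}\nm X_r^2\le2^k(N/k-1)^k$. Compare this with $\binom Nk\ge(N/k)^k(1-k/N)^{k-N}/(N+1)$. The ratio is at most $(N+1)2^k(1-k/N)^N\le(N+1)(2/e)^k$, and $2/e<z$.

Fix a query $(\sigma,M)$ with value $f(U)$. Expand $M=\sum_\Gamma\Gamma\otimes M_\Gamma$ in strings. A partial trace of $M^2\preceq I$ gives $\sum_\Gamma M_\Gamma^2\preceq I$. The identity and the parity operator commute with $U$, so they contribute a constant $f_0$. The remainder is
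\begin{equation}
f-f_0=\sum_{k,l=1}^{N-1}\ip{J_{kl},\mathcal R_{kl}}.
\end{equation}
Here $J_{kl}$ and $\mathcal R_{kl}$ are the matrices with entries $\tr[\sigma\,\Gamma'\otimes M_\Gamma]$ and $\ip{\Gamma',U^\dagger\Gamma U}$, where $\Gamma'$ has weight $k$ and $\Gamma$ has weight $l$. By Cauchy--Schwarz, $|\tr[\sigma\,X\otimes M_\Gamma]|^2\le\nm X_\infty^2\tr[\sigma\,I\otimes M_\Gamma^2]$. Maximizing over $X$ and summing over $\Gamma$, Eq.~\eqref{eq:sup} gives $\nm{J_{kl}}_F^2\le(N+1)z^{h(k)}\binom Nk$.

The law of $U$ is invariant under Gaussian unitaries on both sides. Applying (R1) on each side, and then Lemma~\ref{lem:decay}, we find
\begin{equation}
\Ex\ip{J_{kl},\mathcal R_{kl}}^2\le\frac{4\nm{J_{kl}}_F^2\,\Ex\nm{\mathcal R_{kl}}_F^2}{\binom Nk\binom Nl}\le CNc^{2d}.
\end{equation}
Hence $\Ex(f-f_0)^2\le CN^5c^{2d}$.

Let the oracle answer $f_0$ whenever that answer is valid, and fix the randomness of the algorithm. Consider the $q$ queries it makes when every answer is $f_0$. All of these answers are valid except with probability $CqN^5c^{2d}/\xi^2$ over $U$. When they are valid, the output is a fixed channel.

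A fixed channel is within distance $1/4$ of $U$ with probability at most $2^{1-N}$. Indeed, the $2^{N-1}$ even strings $\Gamma$ are Gaussian, so each $\Gamma U$ has the law of $U$. Their Choi states are orthogonal, so at most one of them has fidelity $3/4$ or more with a fixed state. We conclude that $1/2\le CqN^5c^{2d}/\xi^2+2^{1-N}$.
\end{proof}

\section{CONCLUSION}

For the random layered circuits of Eq.~\eqref{eq:U} with $d\le n^\alpha$, the cost of learning is governed by the number of non-Gaussian gates per mode. Each layer multiplies the leading sampling cost by $(\cos2\theta)^{-2}$, and no statistical query algorithm achieves a smaller rate.

We have not optimized $\alpha$ or the polynomial factors. The lower bound does not apply to algorithms outside the statistical query model. The endpoint $\theta=\pi/4$ is excluded, because a full layer of such gates erases the signal that we use. It would be interesting to treat that endpoint, unknown angles, circuits with one non-Gaussian gate per layer, and depths up to order $n$.

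\appendix

\section{The low-weight rows of the correlation matrix}

\begin{proof}[Proof of Lemma~\ref{lem:decay}]
Let $\mathcal J$ be either $\{1,\dots,N-1\}$ or $\{k:N/2<k<N\}$. Put $g_y=\sum_{k\in\mathcal J}y^{h(k)}\Pi_k$, $\varphi(y)=c^2y+s^2y^3$, and $y_0=N^{-1/4}$. We claim that a random layer $R$ satisfies
\begin{equation}
\Ex\,R^Tg_yR\preceq g_{\varphi(y)}+N^{-1/2}g_y+z^{k_1/9}I\qquad(y_0\le y\le z).\label{eq:drift}
\end{equation}
The left side commutes with rotations, so it connects weight $k$ only to weights $k$ and $N-k$. The span of all weights with $\min(k,N-k)\ge k_1/3$ is mapped by $R$ into weights with $h\ge k_1/9$. The last term of Eq.~\eqref{eq:drift} covers this span.

Now let $k<k_1/3$. Weight $N-k$ is treated in the same way, after multiplication by the parity operator. By the block rule these two weights are not connected, and the left side vanishes on weight $k$ if $k\notin\mathcal J$. Otherwise it acts there as the scalar $\Ex\,y^{k'}$. Here $k'$ is the weight measured after applying $R$ to a uniformly random string of weight $k$.

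If the indices of that string lie in distinct blocks, the conditional mean is $\varphi(y)^k$. The other strings have probability at most $2k^2/N$, so their outcomes with $k'\ge k$ contribute at most $2k^2y^k/N$. An outcome $k'=k-2j$ has probability at most $\binom N{k'}/\binom Nk\le(2k/N)^{2j}$, because $R$ is orthogonal. These outcomes contribute at most $y^k\sum_{j\ge1}(2k/(Ny))^{2j}\le y^k/N$. This proves Eq.~\eqref{eq:drift}.

For $0<y\le z$ the iterates $\varphi^{\circ r}(y)$ are at most $(c^2+s^2z^2)^ry$. Therefore
\begin{equation}
\psi(y)=y\prod_{r\ge0}\Big(1+\frac{s^2}{c^2}\varphi^{\circ r}(y)^2\Big)
\end{equation}
satisfies $y\le\psi(y)\le y(1+Cy^2)$ and $\psi(\varphi(y))=c^2\psi(y)$. Let $X_r$ be the image of $X$ under $r$ independent layers. Put $m_r(y)=\Ex\ip{X_r,g_yX_r}$ and $M_r=\sup_{0<y\le z}m_r(y)/\psi(y)$.

Since $h\ge1$ on $\mathcal J$, the function $m_r(y)/y$ is nondecreasing. Restricting the supremum to $y\ge y_0$ thus loses a factor of at most $1+CN^{-1/2}$. Equation~\eqref{eq:drift} now gives
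\begin{equation}
M_{r+1}\le(c^2+CN^{-1/2})M_r+2N^{1/4}z^{k_1/9}.
\end{equation}
We have $M_0\le1$ in general, and $M_0=0$ for the second choice of $\mathcal J$ when $l=1$. Both claims follow, since $r\le N^{1/100}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tensor}]
By (R3), typically
\begin{equation}
|\ip{v_a^j,v_b^\ell}|\le\mu\qquad\text{for all }a,b\text{ and all }j\ne\ell.\label{eq:incoh}
\end{equation}
If $p_m$ are the projectors onto the blocks of layer $j$, then
\begin{equation}
\nm{\Omega_j(x,\cdot,\cdot,\cdot)}_F=\sqrt6\,|x|,\qquad\nm{\Omega_j(x,y,\cdot,\cdot)}_F\le\sqrt2\,|y|\max_m|p_mx|.
\end{equation}
Summing over $j$ shows that $\nm{F_\ell}_\inj\le C$. It also proves (b) for $F_\ell$, with the bounds $C$ and $C\mu$. It follows that $\nm{P_\ell F_\ell}_F\le C\sqrt N\mu\le C\sqrt{\log N}$.

We also have $\nm{P_\ell F_\ell}_\inj\le C\mu$. To see this, write $P_\ell$ by inclusion--exclusion in terms of the projectors that force two or three given slots into a common block. Now let $p_m$ refer to layer $\ell$. On unit vectors each term is at most $C\mu\sum_m|p_mx||p_my|\le C\mu$, where $x$ and $y$ fill two of the forced slots.

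Apply the block rule to $Z_{\ell-1}=R_\ell Z_\ell$. It gives $\Pi_1R_\ell\Pi_1=c\Pi_1$, $\Pi_3R_\ell\gamma(w)=s\Omega_\ell(w,\cdot,\cdot,\cdot)$, and $\Pi_3R_\ell\Pi_3=c(c^2+s^2P_\ell)\Pi_3$. Therefore
\begin{align}
A_{\ell-1}&=A_\ell+D_\ell,&D_\ell&=\Pi_1R_\ell\Pi_3Z_\ell/\lambda_{\ell-1},\\
T_{\ell-1}&=\Omega_\ell\circ A_\ell+(c^2+s^2P_\ell)T_\ell+D'_\ell,&D'_\ell&=\Pi_3R_\ell(\Pi_5+\Pi_7+\Pi_9)Z_\ell/(s\lambda_\ell).
\end{align}
Layer $\ell$ is independent of $Z_\ell$, and $\nm{\Pi_kR_\ell}_F^2=\binom Nk$. So (R1) and Eq.~\eqref{eq:mass} give $\nm{D_\ell}_F+\nm{D'_\ell}_F\lesssim N^{-1/2}$. Since $A_d=I$, we obtain $\nm{A_\ell-I}_F\lesssim N^{-1/2}$.

A tilt entry of $D'_\ell$ with indices $a,b,b',e$ comes from a single string of $Z_\ell(v_a^\ell)$. That string consists of $b$, $b'$, and the other three indices in the block of $e$. Six distinct basis vectors are involved, so (R2) gives $|D'_\ell|_\ell^2\lesssim N^2\cdot N^{-6}\cdot N$. This proves (c), with $X_\ell=\Omega_\ell\circ(A_\ell-I)+D'_\ell$.

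Subtracting $F_{\ell-1}=\Omega_\ell+c^2F_\ell$ from (c) gives
\begin{equation}
E_{\ell-1}=c^2E_\ell+s^2P_\ell F_\ell+s^2P_\ell E_\ell+X_\ell,\qquad E_d=0.
\end{equation}
On weight three, $P_\ell$ has rank $O(N^2)$. So (R1) gives $\nm{P_\ell E_\ell}_F\lesssim N^{-1/2}\nm{E_\ell}_F$. Hence $\nm{E_{\ell-1}}_F\le(c^2+o(1))\nm{E_\ell}_F+C\sqrt{\log N}$, which yields the Frobenius bound in (a). The last three terms of the recursion then have injective norm $\lesssim N^{-1/2}$, which yields the injective bound. Finally, (b) for $T_\ell$ follows from (b) for $F_\ell$ and from (R3) applied to $E_\ell$, which is independent of layer $\ell$.
\end{proof}

\section{Propagation of errors}

Expand each $B_j$ in strings of weight two. A \emph{letter} $u$ is a layer index together with such a string, and $b_u$ is its coefficient. There are $L\lesssim N^2$ letters, and $\sum_ub_u^2=\nm B^2$. We can write $S_\ell=\sum_ub_u\sigma_{\ell,u}$. Each $\sigma_{\ell,u}$ has operator norm at most one and depends only on the layers before $\ell$.

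\begin{proof}[Proof of Lemma~\ref{lem:avoid}]
We first show that $\nm{Q_\ell Q_j}_\op\lesssim N^{-1/2}$ for $j\ne\ell$. A unit vector in the range of $Q_\ell$ has the form $\sum_aJ_a\wedge x_a$ with $\sum_a|x_a|^2=1$. Here $J_a$ is the wedge of the other three vectors in the block of $a$. Let $p_a$ project onto that block, and use primes for layer $j$. The inner product of $J_a\wedge x_a$ and $J'_b\wedge x'_b$ is a $4\times4$ determinant. By Eq.~\eqref{eq:incoh} its size is at most
\begin{equation}
C\mu^3|x_a||x'_b|+C\mu^2|p'_bx_a||p_ax'_b|.
\end{equation}
By Cauchy--Schwarz, the sum over $a$ and $b$ is at most $C(N\mu^3+\mu^2)\lesssim N^{-1/2}$.

Next put $\mathcal E_j=\Pi_4R_j^T\Pi_{\ge4}-c^4\Pi_4$. Iterating Eq.~\eqref{eq:S} gives
\begin{equation}
\Pi_4S_\ell=\sum_{j<\ell}c^{4(\ell-1-j)}\big(\Pi_4R_j^T\Pi_2S_j+\mathcal E_jS_j\big).
\end{equation}
The first term in the parentheses lies in the range of $Q_j$ and has norm $\lesssim\nm B$. Its image under $Q_\ell$ is therefore $\lesssim N^{-1/2}\nm B$.

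The map $\mathcal E_j$ has norm at most two, and it vanishes on weights above $12$. On weight four it annihilates strings whose indices lie in distinct blocks, which are all but a fraction $O(1/N)$. On weights $6$ to $12$ it has rank at most $\binom N4$. So (R1), applied to layer $j$, gives $\Ex\nm{\mathcal E_j\sigma_{j,u}}_2^2\le C/N$. These operators are independent of layer $\ell$, and $Q_\ell$ has rank at most $N^2$. A second use of (R1) gives
\begin{equation}
\Ex\sum_u\nm{Q_\ell\mathcal E_j\sigma_{j,u}}_2^2\le CLN^{-3}\lesssim N^{-1}.
\end{equation}
By Cauchy--Schwarz in $u$, typically $\nm{Q_\ell\mathcal E_jS_j}_2\lesssim N^{-1/2}\nm B$ for all $B$. This proves the bound on $Q_\ell S_\ell$.

The block rule also gives $\Pi_2R_\ell^T\Pi_{\ge4}=\Pi_2R_\ell^TQ_\ell+\Pi_2R_\ell^T\Pi_6$. We have just bounded the first part. For the second, (R1) gives $\Ex\sum_u\nm{\Pi_2R_\ell^T\Pi_6\sigma_{\ell,u}}_2^2\le CLN^{-4}\lesssim N^{-2}$.
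\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Write $Z=Z_{\ell-1}$, $\lambda=\lambda_{\ell-1}$, $S=S_\ell$, and $v_a=v_a^\ell$. Expand $W_\ell XW_\ell^\dagger=\sum_{q\ge0}\mathcal A_qX$ by degree in $B$. If $\Gamma$ has weight at most three, H\"older's inequality gives
\begin{equation}
|\ip{\Gamma,W^{(q_1)}XW^{(q_2)\dagger}}|\le\nm\Gamma_4\nm{W^{(q_1)}}_8\nm X_2\nm{W^{(q_2)}}_8.
\end{equation}
With (H) and Eq.~\eqref{eq:taylor}, this implies
\begin{equation}
\nm{\Pi_{\le3}\mathcal A_qX}_2\le(C\rho)^q\nm X_2\qquad(q\ge1).\label{eq:det}
\end{equation}
We split $Z$ by weight.

\emph{Step 1: weights $k\ge30$.} For $k>N-30$, Eqs.~\eqref{eq:mass} and~\eqref{eq:det} bound the contribution to $\nm{\Pi_{\le3}Y}_F$ by $C\rho/N$. The remaining weights have $h=h(k)\ge30$. They can carry almost all the norm of $Z$, so we need a second bound.

We have $\mathcal A_q=\sum_\omega b_\omega\mathcal L_\omega$, where $\omega$ runs over words of $q$ letters and $b_\omega$ is the product of their coefficients. Each $\mathcal L_\omega$ is a product of $q$ commutator maps times a number in $[0,1]$. It has norm at most $2^q$ and depends only on the layers before $\ell$. Averaging over a common rotation of layers $\ell,\dots,d$, fact (R1) shows that
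\begin{equation}
\Xi=\sum_k\sum_{q\ge1}\sum_{|\omega|=q}(8L)^{-q}\binom Nk\frac{\nm{\Pi_{\le3}\mathcal L_\omega\Pi_kZ}_F^2}{\nm{\Pi_kZ}_F^2}
\end{equation}
has mean at most $2N^4$. Terms with $\Pi_kZ=0$ are omitted. So typically $\Xi\le N^5$. We have $L\le N^3$, $\sum_{|\omega|=q}b_\omega^2\le\rho^{2q}$, and $\binom Nk\ge N^{0.9h}$. By Cauchy--Schwarz, for every $B$,
\begin{equation}
\nm{\Pi_{\le3}\mathcal A_q\Pi_kZ}_F\le(3\rho)^qN^{3q/2+5/2-0.45h}\nm{\Pi_kZ}_F.\label{eq:rand}
\end{equation}
Take the geometric mean of Eqs.~\eqref{eq:det} and~\eqref{eq:rand}, with exponents $3/4$ and $1/4$. Since $\rho N^{3/8}=o(1)$, the sum over $q$ converges, and
\begin{equation}
\sum_{q\ge1}\nm{\Pi_{\le3}\mathcal A_q\Pi_kZ}_F\le C\rho N^{1-h/9}\nm{\Pi_kZ}_F\lesssim\lambda\rho N^{3/2-h/9}z^{-h/2}.
\end{equation}
Each value $h<k_1$ belongs to two weights, and $h=k_1$ belongs to at most $N$. Summing over $h\ge30$ shows that these weights contribute $\lesssim\nm B/N$ to $\nm{\Pi_{\le3}Y}_F$.

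\emph{Step 2: reduction to first order.} Let $Z'=\Pi_{<30}Z/\lambda$, so that $\nm{Z'}_F^2\lesssim N$. By Eq.~\eqref{eq:det}, the terms with $q\ge2$ contribute $\lesssim\sqrt N\nm B^2$. It remains to prove
\begin{equation}
\nm{\Pi_{\le3}\,i[S,Z']}_F\lesssim\nm B,\qquad|\Pi_3\,i[S,Z']|_\ell\lesssim N^{-1/2}\nm B.\label{eq:first}
\end{equation}
The entry belonging to a string $\Gamma$ and a vector $v_a$ is $\ip{S,\Phi}$, where $\Phi=i[Z'(v_a),\Gamma]$. Only the even weights $l\in[4,32]$ of $S$ contribute. Consider any given family of operators $\Phi$ determined by layers $\ell,\dots,d$. Apply Cauchy--Schwarz in $u$, and apply (R1) to a common rotation of the earlier layers and the letters. Typically, for all $B$,
\begin{equation}
\sum_\Phi\ip{\Pi_lS,\Phi}^2\lesssim\nm B^2N^{2-l}\sum_\Phi\nm{\Pi_l\Phi}_2^2.\label{eq:star}
\end{equation}
The sum $\sum\nm\Phi_2^2$ is $\lesssim N^4$ over all entries. It is $\lesssim N^2$ over the tilt entries, and also over the entries where $\Gamma$ has weight one. So Eq.~\eqref{eq:star} gives the required bounds when $l\ge6$, and when $l=4$ and $\Gamma$ has weight one.

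We are left with $l=4$ and $\Gamma$ of weight three. Two odd strings have a nonzero commutator only if they share an even number of indices. Only two parts of $Z'$ therefore contribute: weight one, and the strings of weight five that share two indices with $\Gamma$.

\emph{Step 3: weight one.} This part of $\Pi_3\,i[S,Z']$ is a constant times $(\Pi_4S)\circ A_{\ell-1}$. Its Frobenius norm is at most $C\nm S_2\lesssim\nm B$. Its tilt norm is at most $C\nm{Q_\ell S}_2+C\nm{A_{\ell-1}-I}_\op\nm S_2$. This is $\lesssim N^{-1/2}\nm B$ by Lemmas~\ref{lem:tensor} and~\ref{lem:avoid}.

\emph{Step 4: weight five.} We apply Eq.~\eqref{eq:star} with $l=4$ and $\Phi=i[\Pi_5Z'(v_a),\Gamma]$. A string of weight five shares two indices with $O(N)$ strings $\Gamma$. So $\sum\nm{\Pi_4\Phi}_2^2\lesssim N^2$ over all entries, which proves the first bound in Eq.~\eqref{eq:first}. For the second bound, it suffices to show that the sum over tilt entries is $\lesssim N$.

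For a tilt entry, $\Gamma$ has indices $b,b',e$. A string of $\Pi_5Z'(v_a)$ that lacks $b$ or $b'$ must contain $e$, so it is counted $O(1)$ times. Such strings contribute $\lesssim N$. A string that contains both $b$ and $b'$ is counted $O(N)$ times. We must therefore show that the squared norm of these strings, summed over $a,b,b'$, is $\lesssim1$.

Recall that $Z=R_\ell Z_\ell$. By the block rule, these strings come only from strings of $Z_\ell(v_a)/\lambda$ that have weight at most $15$ and are of one of three types:
\begin{enumerate}
\item Strings with an index other than $a$ in the block of $a$. By (R2) with two vectors and Eq.~\eqref{eq:mass}, their total is $\lesssim N\cdot N^{-2}\cdot N=1$.
\item Strings of weight three that contain $a$. Their total is at most $C\sum_a\nm{T_\ell(v_a,v_a,\cdot,\cdot)}_F^2\lesssim1$, by Lemma~\ref{lem:tensor}(b).
\item Strings with three indices in another block. By (R2) with four vectors, their total is $\lesssim N^2\cdot N^{-4}\cdot N\le1$.
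\end{enumerate}
Since $R_\ell$ is orthogonal, this completes the proof.
\end{proof}

\section{Details of Algorithm 1}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Write $\Omega=\Omega_\ell$, $P=P_\ell$, and $T=T_\ell$. We identify each block of layer $\ell$ with its span. The distance between two subspaces is the spectral norm of the difference of their projectors. By Lemma~\ref{lem:tensor} and Eq.~\eqref{eq:input},
\begin{equation}
\hat T=\Omega+c^2F_\ell+E,\qquad\nm E_F\le C\sqrt{\log N},\qquad\nm E_\inj\lesssim N^{-1/2}.\label{eq:split}
\end{equation}

\emph{Step 1: the power step.} Let $\Omega+D$ be a tensor with $\nm D_\inj\le C$. Suppose that $|D|\le\nu$ on any four unit vectors, two of which lie in a common block, and that $\nu=o(1)$. Given orthonormal vectors $x_1,\dots,x_4$, insert each of their four triples into the first three slots, and antisymmetrize over those slots. The \emph{power step} returns the span of the four resulting vectors.

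Let $\tau_m^2$ be the part of $|D|_\ell^2$ that belongs to block $m$. If the input is at distance $\zeta\le\zeta_0$ from that block, with $\zeta_0$ a small constant, then the output is at distance
\begin{equation}
\zeta'\le C(\tau_m+\nu\zeta+\zeta^2).\label{eq:power}
\end{equation}
To see this, write $x_a=v'_a+r_a$, where $(v'_a)$ is an orthonormal basis of the block and $|r_a|\le2\zeta$. Terms with two or more vectors $r_a$ are $O(\zeta^2)$. The other terms from $\Omega$ lie in the block, and they equal the missing basis vector up to a sign and $O(\zeta)$. Terms from $D$ with one vector $r_a$ are $O(\nu\zeta)$. The remaining term from $D$ has norm at most $\nu$. By antisymmetry, its component outside the block is a combination of tilt entries and has norm $O(\tau_m)$. This proves Eq.~\eqref{eq:power}.

\emph{Step 2: finding the blocks.} Draw an $N\times N$ matrix $g$ of independent standard Gaussians. Contract it with the first two slots of $\hat T$ to get an antisymmetric matrix $\hat T(g)$. Let $x_1,x_2$ span its top singular plane, and let $x_3,x_4$ span the top singular plane of $\hat T(x_1,x_2,\cdot,\cdot)$. Orthonormalize the four vectors. Keep them if $|\hat T(x_1,\dots,x_4)|\ge1-\zeta_1$, where $\zeta_1$ is a small constant.

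Every frame that we keep is close to a block. Indeed, for $j\ge\ell$ let $o_j$ be the largest value of $\frac14\sum_a|px_a|^2$ over the block projectors $p$ of layer $j$. These values sum to one over the blocks of a layer. By the arithmetic--geometric mean inequality for singular values, each determinant in $\Omega_j$ is at most the square of the corresponding value. Hence $|\Omega_j(x_1,\dots,x_4)|\le o_j$. Equation~\eqref{eq:incoh} gives $\sum_jo_j\le1+4d\mu$. So
\begin{equation}
1-\zeta_1\le o_\ell+c^2(1-o_\ell)+o(1).
\end{equation}
For small $\zeta_1$, this puts the frame within $\zeta_0$ of a block of layer $\ell$.

Every block is also found. Let $v_1,\dots,v_4$ be its basis, and write $g=g_0v_1v_2^T+g'$ with $g_0$ and $g'$ independent. Each $\Omega_j(g)$ is block diagonal with $4\times4$ Gaussian blocks, so Eq.~\eqref{eq:split} gives $\Ex\nm{\hat T(g)}_\op\le C\sqrt{\log N}$. By Jensen's inequality the same holds for $g'$. Let $\kappa$ be a large constant. With probability at least $N^{-\kappa^2}/2$, we have both $g_0\ge\kappa\sqrt{\log N}$ and $\nm{\hat T(g')}_\op\le2C\sqrt{\log N}$. In that case Lemma~\ref{lem:tensor}(b) gives
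\begin{equation}
\nm{\hat T(g)/g_0-v_3\wedge v_4}_\op\le C/\kappa.
\end{equation}
The singular gap is of order one, so the first plane is within $O(1/\kappa)$ of the span of $v_3,v_4$. Since $\nm{\hat T}_\inj\le C$, the second is within $O(1/\kappa)$ of the span of $v_1,v_2$. This frame is kept. Thus $N^{\kappa^2+1}\log(N/\delta)$ trials find all blocks, except with probability $\delta/N$.

\emph{Step 3: a first estimate.} Apply $C\log N$ power steps for $\hat T$ to each kept frame. Here $D=\hat T-\Omega$. By Eq.~\eqref{eq:split} and Lemma~\ref{lem:tensor}(b), we can take $\nu\lesssim N^{-1/2}$. By Eqs.~\eqref{eq:tilt} and~\eqref{eq:input}, $|D|_\ell\le|T|_\ell+|X|_\ell\lesssim N^{-1/2}$. Keep one subspace from each cluster. By Eq.~\eqref{eq:power}, their distances to the blocks obey $\zeta_m\le C\tau_m+N^{-2}$, so $\sum_m\zeta_m^2\lesssim N^{-1}$.

Orient each subspace so that $\hat T$ is positive on it. Place their bases side by side and take the nearest orthogonal matrix. The resulting layer is the true layer rotated by a matrix $O$ with
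\begin{equation}
\nm{O-I}_F^2\le C\sum_m\zeta_m^2.\label{eq:assemble}
\end{equation}
Let $\hat\Omega$ and $\hat P$ be its form and projector, and define
\begin{equation}
T'=(c^2+s^2\hat P)^{-1}(\hat T-\hat\Omega).
\end{equation}
Then $T'-T=(c^2+s^2\hat P)^{-1}[\Omega-\hat\Omega+X+s^2(P-\hat P)T]$. Let $\mathbf O=O^{\otimes3}$ act on the last three slots. We have
\begin{equation}
(P-\hat P)T=(I-\mathbf O)PT+\mathbf OP(I-\mathbf O^T)T.
\end{equation}
The first term is $\lesssim\nm{O-I}_F$, because $\nm{PT}_F\lesssim1$ by Lemma~\ref{lem:tensor}(b). The second term and $\Omega-\hat\Omega$ obey the same bound. For these, change one slot at a time and use the fact that inserting a unit vector into $T$ or $\Omega$ leaves norm $\lesssim1$. Therefore
\begin{equation}
\nm{T'-T}_F\lesssim N^{-1/2}.\label{eq:Tprime}
\end{equation}

\emph{Step 4: removing the bias.} Regard $4$-tensors as $N^2\times N^2$ matrices, with rows indexed by the first two slots. Put
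\begin{equation}
\eta=N^{-1/4},\qquad f(M)=\eta^2M(\eta^2+M^TM)^{-1},\qquad\tilde T=\hat T-T'+f(T').
\end{equation}
Thus we subtract the part of $T'$ that lies in its large singular values. We claim that $|\tilde T-\Omega|_\ell\lesssim N^{-3/4}$. On tilt entries,
\begin{equation}
\tilde T-\Omega=X+f(T)+\big[f(T')-f(T)-(T'-T)\big].\label{eq:three}
\end{equation}
The first term is bounded by assumption.

Let $\bar M=\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$ and $\mathcal G_\pm(M)=(I\pm i\bar M/\eta)^{-1}$. These resolvents have norm at most one. The resolvent identity gives
\begin{equation}
\overline{f(M')}-\overline{f(M)}=\frac12\sum_\pm\mathcal G_\pm(M')\,(\bar M'-\bar M)\,\mathcal G_\pm(M).\label{eq:resolvent}
\end{equation}
In particular $f$ is $1$-Lipschitz in Frobenius norm. We also have $\nm{f(M)}_\op\le\eta$, and $F_\ell$ has rank at most $2dN$. So $\nm{f(T)}_F\le\eta\sqrt{2dN}+\nm{E_\ell}_F\lesssim N^{1/4}$. As $f(T)$ is independent of layer $\ell$, Eq.~\eqref{eq:tilt} gives $|f(T)|_\ell\lesssim N^{-3/4}$.

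For the bracket in Eq.~\eqref{eq:three}, let $\Theta$ be a tensor of unit norm supported on the tilt entries. As a matrix,
\begin{equation}
\Theta=\sum_{a,b,b'}(v_a\otimes v_b)(v_{b'}\otimes x_{abb'})^T,\qquad\sum|x_{abb'}|^2=1,
\end{equation}
where $a,b,b'$ lie in a common block. In both $T^T\Theta$ and $\Theta T^T$, the terms from different blocks are orthogonal. By Lemma~\ref{lem:tensor}(b), each term has norm $\lesssim N^{-1/2}|x_{abb'}|$. So $\nm{\bar T\bar\Theta}_F\lesssim N^{-1/2}$, and Eq.~\eqref{eq:Tprime} gives the same for $T'$. Now substitute $\mathcal G_\pm(M)-I=\mp(i/\eta)\bar M\mathcal G_\pm(M)$ into Eq.~\eqref{eq:resolvent}. This yields
\begin{equation}
\big|\ip{\Theta,f(T')-f(T)-(T'-T)}\big|\le\frac C\eta\nm{T'-T}_F\big(\nm{\bar T\bar\Theta}_F+\nm{\bar T'\bar\Theta}_F\big)\lesssim N^{-3/4}.
\end{equation}
Maximizing over $\Theta$ proves the claim.

\emph{Step 5: the final estimate.} Apply one power step for $\tilde T$ to each subspace from Step 3. By Eq.~\eqref{eq:Tprime}, Lemma~\ref{lem:tensor}, and $\nm{f(T')}_\inj\le\eta$, the tensor $D=\tilde T-\Omega$ has $\nm D_\inj\le C$ and $\nu\lesssim\eta$. Equation~\eqref{eq:power} shows that the new distances satisfy
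\begin{equation}
\Big(\sum_m\zeta_m'^2\Big)^{1/2}\lesssim N^{-3/4}+\eta N^{-1/2}+N^{-1}\lesssim N^{-3/4}.
\end{equation}
Assemble a layer as in Eq.~\eqref{eq:assemble}, and let $H$ generate its rotation from the true layer. Then $\nm H_2\lesssim N^{-3/4}$. Every step takes polynomial time, and none refers to a preferred basis.
\end{proof}

\section{Details of Algorithm 2}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Choose a representation $B$ of least norm, which exists by compactness. If $H$ has weight two and $P_jH=H$, then $H$ commutes with $K_j$. We may therefore replace $e^{iB_j}$ by $e^{i\tau H}e^{iB_j}$, and $e^{iB_{j+1}}$ by $e^{iB_{j+1}}e^{-i\tau H}$, without changing the hypothesis.

The quantity $\nm{B_j}_2^2$ is the squared distance of $e^{iB_j}$ from the identity in the bi-invariant metric, and its gradient is $2B_j$. The derivative of $\nm B^2$ at $\tau=0$ is thus $2\ip{H,B_j-B_{j+1}}$. Minimality gives
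\begin{equation}
P_j(B_j-B_{j+1})=0\qquad(1\le j\le d).\label{eq:gauge}
\end{equation}

Put $q_j=\Pi_2S_j$, $u_j=(I-P_j)q_j$, and $r_j=\Pi_2R_j^T\Pi_{\ge4}S_j$. Set $P_{d+1}=0$, and let all quantities with index $0$ vanish. By Lemma~\ref{lem:avoid}, $\nm{r_j}_2\lesssim N^{-1/2}\nm B$. The block rule gives $\Pi_2R_j^TS_j=P_jq_j+c^2u_j+r_j$. Hence, by Eq.~\eqref{eq:S},
\begin{equation}
B_{j+1}=\big(P_{j+1}q_{j+1}-P_jq_j\big)+\big(u_{j+1}-c^2u_j-r_j\big).
\end{equation}
By Eq.~\eqref{eq:gauge}, the list formed by the first parentheses is orthogonal to $B$. Therefore
\begin{equation}
\nm B\le2\Big(\sum_j\nm{u_j}_2^2\Big)^{1/2}+o(\nm B).
\end{equation}
On the other hand, $R_j^T$ preserves norms, so the norm that leaves weight two arrives at higher weights:
\begin{equation}
\nm{\Pi_{\ge4}S_{j+1}}_2^2\ge\nm{\Pi_{\ge4}S_j}_2^2+(1-c^4)\nm{u_j}_2^2-2\nm{q_j}_2\nm{r_j}_2-\nm{r_j}_2^2.
\end{equation}
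Sum over $j\le d$ and add $\nm{u_{d+1}}_2^2$. This gives $\nm{S_{d+1}}_2^2\ge(1-c^4)\sum_j\nm{u_j}_2^2-o(\nm B^2)$. Together the two bounds show that $\nm B\le C\nm{S_{d+1}}_2$. Since $\nm B\le N^{-1/2}$, Eq.~\eqref{eq:Delta} then gives $\nm B\le C\Delta$.
\end{proof}

\end{document}
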